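\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Br}{\mathcal{B}}
\newcommand{\Cx}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\title{The Deterministic Complexity of Smooth Strongly Convex Minimization in $\ell_p$ and Schatten Norms, up to Logarithms, in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many queries a deterministic method needs to minimize a function that is $L$-smooth and $\mu$-strongly convex with respect to the same $\ell_p$ or Schatten-$p$ norm. Let $\kappa=L/\mu$, let $d$ be the dimension, and let $D$ be the Banach--Mazur distance to Euclidean space. No such function exists if $\kappa<D^2$. For all $\kappa\ge 2D^2$, all $1\le p\le\infty$ and all relative accuracies $\epsilon\le 1/2$, we prove that the complexity is
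\[
\min\big\{d,\ \kappa^{\max\{1/2,\;p/(p+2)\}},\ D\sqrt{\kappa}\big\}\,\ln(1/\epsilon),
\]
up to factors polylogarithmic in $\kappa$. In particular, in $\ell_\infty^d$ with $\kappa=2d$, deterministic methods need nearly $\kappa$ queries, rather than $\sqrt\kappa$, to halve the error. The upper bounds are attained by classical estimating sequences and cutting planes. The lower bounds follow from a theorem that applies to every finite-dimensional normed space with $\kappa\ge 2D^2$, and they hold for any local oracle. The proof builds a regularizer from the history of the queries, and uses only polylogarithmically many dimensions per query.
\end{abstract}

\section{Introduction}

Problems in network optimization, statistics and machine learning often have a natural geometry that is not Euclidean, such as that of the maximum norm or of the spectral norm \cite{KLOS,Carlson}. A basic model for such problems is
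\begin{equation}\label{prob}
\underset{x\in\X}{\text{minimize}}\ f(x),
\end{equation}
where $\X$ is a real normed space of dimension $d$, and $f$ is $L$-smooth and $\mu$-strongly convex with respect to the norm of $\X$. The function is accessed through a black-box oracle. In every norm, steepest descent reaches relative accuracy $\epsilon$ in $\mathcal{O}(\kappa\ln(1/\epsilon))$ iterations, where $\kappa=L/\mu$. In the Euclidean norm, the Fast Gradient Method (FGM) replaces $\kappa$ by $\sqrt\kappa$ \cite{Nes83}. This order is optimal in high dimension \cite{NY}, and the exact optimal rate for the distance to the minimizer is also known \cite{DT,TD}.

FGM is derived from estimating sequences, which add linearizations of $f$ to a simple scanning function \cite{NesBook}. Dosti, Vorobyov and Charalambous \cite{DVC} point out that this construction is not unique and that finding a more efficient one is an open question. They add a regularizing term built from the earlier scanning functions, and they suggest that such a term could serve as a reference function that changes over the iterations. In high-dimensional Euclidean space, this freedom can affect only constants.

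In other norms much more is at stake, because no good fixed scanning function need exist. For $\ell_p^d$ with $p>2$, the best guarantee of which we are aware is of order $\min\{d,\kappa^{p/(p+2)}\}$ queries per halving of the error. It is obtained by cutting planes or by restarting the method of Nemirovski and Nesterov \cite{NN85,AGJ}. Restarting uses only the quadratic growth of $f$ around its minimizer. Strong convexity is a much stronger assumption: it says that $f$ itself has the properties that the missing scanning function should have. One may therefore hope to learn a scanning function from the history and recover the rate $\sqrt\kappa$.

The existing lower bounds do not exclude this. The hard functions of Guzm\'an and Nemirovski \cite{GN} are not strongly convex, and adding a fixed strongly convex term to them yields only $\sqrt\kappa$ (see Section~\ref{sec:prelim}). The bounds of Diakonikolas and Guzm\'an \cite{DG} concern sums of a smooth term and a known uniformly convex term. Loginov et al.\ \cite{Loginov} measure smoothness and strong convexity in different norms. Acceleration is known to fail under relative smoothness \cite{Dragomir,AO} and in the hyperbolic plane \cite{HM}, but those are different function classes. We know of no published lower bound for \eqref{prob} that grows faster than $\sqrt\kappa$.

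This leads to the question: ``Can information from earlier iterates restore acceleration in the classical non-Euclidean norms?'' We show that, for deterministic methods, it cannot improve on the classical guarantees by more than a polylogarithmic factor. Below, $D$ is the distortion between the norm and a Euclidean norm. All the lower bounds concern deterministic methods and assume $\kappa\ge2D^2$ and $\epsilon\le1/2$. The contributions are as follows.
\begin{itemize}
\item We prove a lower bound for each individual normed space. If $\X$ contains $n$ vectors with $\|\sum_i y_ia_i\|\ge\|y\|_\infty$ for all $y$, whose Gaussian sum has mean norm at most $\sqrt{\kappa/n}$, then $n\ln(1/\epsilon)$ queries are necessary, up to factors polylogarithmic in $\kappa$ (Theorem~\ref{thm:general}).
\item Up to such factors, we determine the complexity in all $\ell_p$ spaces and all Schatten classes, of every dimension and shape (Theorem~\ref{thm:tight}). In these spaces, the function class is empty for $\kappa<D^2$.
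\item In $\ell_\infty^d$ we obtain nearly $d\ln(1/\epsilon)$ already for $\kappa=2d$. Thus smoothness and strong convexity together give at most a polylogarithmic advantage over cutting-plane methods, which need only convexity.
\item The lower bounds allow unlimited memory and any local oracle, including one that returns higher derivatives. The dimension does not have to grow with $1/\epsilon$.
\end{itemize}

Section~\ref{sec:prelim} fixes the model and explains the obstacles. Section~\ref{sec:constr} constructs the resisting oracle, and Section~\ref{sec:analysis} derives the complexity bounds. Section~\ref{sec:cases} evaluates them in specific spaces. A discussion follows, and the proofs are collected in the appendices.

\section{Preliminaries and intuition}\label{sec:prelim}

For a differentiable function $f$, let $\Br_f(x',x)=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle$. The class $\F_{\mu,L}$ consists of the functions $f:\X\to\R$ such that
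\begin{equation}\label{class}
\frac\mu2\|x'-x\|^2\le\Br_f(x',x)\le\frac L2\|x'-x\|^2\qquad\forall x,x'\in\X .
\end{equation}
We write $f^*=\min f$. We also fix a Euclidean norm $|\cdot|$ on $\X$ and a number $D$ with
\begin{equation}\label{dist}
\|x\|\le|x|\le D\|x\|\qquad\forall x\in\X .
\end{equation}
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

A deterministic \emph{local method} selects each query $x_j\in\X$ as an arbitrary function of the germs of $f$ at $x_1,\ldots,x_{j-1}$. Here, two functions have the same germ at a point if they agree on some neighborhood of it. A \emph{first-order method} is the special case that uses only values and gradients. The method may depend on $\X$, $\mu$, $L$ and $\epsilon$. We denote by $\Cx(\X,\kappa,\epsilon)$ the least $T$ for which some deterministic first-order method, started at $x_1=0$, guarantees
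\[
\min_{j\le T}f(x_j)-f^*\le\epsilon\,\big(f(0)-f^*\big)\qquad\forall f\in\F_{\mu,\kappa\mu}.
\]
By scaling, this number does not depend on $\mu$.

To see the difficulty, consider $\ell_\infty^N$. The standard hard convex function is a smoothed multiple of $\max_j(-\sigma_jx^{(j)}-j/N)$, where $x^{(j)}$ are the coordinates of $x$ and the signs $\sigma_j$ are revealed one per query \cite{NY,GN}. Reaching the point $\sigma$ gains about $L/N$ in value. Adding $\frac\mu2\|x\|_2^2$ costs $\mu N/2$ there, so the example survives only for $N\lesssim\sqrt\kappa$. No other fixed regularizer does better, since by \eqref{class} its mean over random $\sigma$ exceeds its value at the origin by at least $\mu N/2$.

The regularizer must therefore depend on the hidden direction. Let $N=2^h$ and $[N]=\{1,\ldots,N\}$, and let $\mathcal{D}$ be the family of dyadic subintervals of $[N]$, including the singletons. For $u\in\R^N$, let $\bar u_I$ be the mean of $u$ over $I$. Let $I'$ be the parent of $I$, with the convention $\bar u_{[N]'}=0$. We use the quadratic form
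\begin{equation}\label{Q}
Q(u)=\sum_{I\in\mathcal{D}}(\bar u_I-\bar u_{I'})^2=\|u\|_2^2-\sum_{I\in\mathcal{D},\,|I|\ge2}\bar u_I^2 .
\end{equation}
The second equality holds because the children $I_1,I_2$ of $I$ contribute $\bar u_{I_1}^2+\bar u_{I_2}^2-2\bar u_I^2$ to the first sum. Since
\begin{equation}\label{haar}
u=\sum_{I\in\mathcal{D}}(\bar u_I-\bar u_{I'})\mathbf{1}_I,
\end{equation}
we have $Q(u)\ge\|u\|_\infty^2/(h+1)$. Yet $Q(\mathbf{1})=1$. Thus $Q$ supplies strong convexity at almost no cost along one direction.

Two obstacles remain. First, $Q$ couples known coordinates to unknown ones, so its gradient would disclose the future. We cancel this coupling with small copies of the hard convex function, which we call \emph{gates}. The gate of an interval $I$ switches on when $\bar u_I$ exceeds a threshold. It needs smoothness only about $|I|$, so all the gates together need about $N$.

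Second, the usual way to hide a direction is to choose it orthogonal to all earlier queries \cite{NY}. When $d$ is close to $N$, such a direction is dense, whereas the gates must depend on few coordinates in order to be smooth in $\ell_\infty$. We therefore separate the two roles. The regularizer uses dense directions that are exactly orthogonal to the history. The gates use \emph{nonlinear} functions of $\mathcal{O}(\ln N)$ coordinates, bent so that they nearly vanish at the earlier queries.

\section{The Proposed Construction}\label{sec:constr}

We first describe what one stage of the resisting oracle must achieve, and show that stages can be repeated in the same space. We then develop three tools and combine them into a stage.

\begin{definition}\label{def:stage}
The space $\X$ \emph{admits an $(N,K)$-stage} if there are a Euclidean norm $|\cdot|_H$ with $\|x\|\le|x|_H\le\sqrt K\|x\|$ and a number $\Delta\in[1,K]$ with the following property, where $\phi(x)=\frac12|x|_H^2$. For every deterministic local method, with any first query, there are a function $F$ and a point $z$ such that:
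\begin{enumerate}
\item[(S1)] $F\in\F_{4/5,K}$;
\item[(S2)] $F-\phi$ is $2K$-Lipschitz with respect to $|\cdot|_H$;
\item[(S3)] $F(x)=\phi(x-z)-\Delta$ whenever $|x-z|_H\le K^{-2}$;
\item[(S4)] $F(0)\le2\Delta$, and $F\ge\Delta$ at the first $N$ queries that the method makes on $F$.
\end{enumerate}
\end{definition}

A stage resembles $\phi$ both at infinity and near its minimizer. Hence we can insert a small copy of the next stage around that minimizer, as in the nested constructions of \cite{NY}.

\begin{lemma}\label{lem:nest}
Suppose that $\X$ admits an $(N,K)$-stage, $\kappa\ge\max\{2,\frac43(K+\frac1{20})\}$ and $0<\epsilon\le1/2$. Then $\Cx(\X,\kappa,\epsilon)\ge cN\ln(\kappa/\epsilon)/\ln\kappa$. The same bound holds for deterministic local methods.
\end{lemma}
\begin{proof}See Appendix~\ref{app:nest}.\end{proof}

The geometry enters through one quantity. For $1\le n\le d$ and independent standard Gaussian variables $Z_i$, let
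\begin{equation}\label{lambda}
\lambda_n(\X)=\min\Big\{\Ex\Big\|\sum_{i=1}^nZ_ia_i\Big\|\ :\ a_i\in\X,\ \ \Big\|\sum_{i=1}^ny_ia_i\Big\|\ge\|y\|_\infty\ \ \forall y\in\R^n\Big\}.
\end{equation}
Note that $\lambda_n(\X)\ge\lambda_1(\X)=\sqrt{2/\pi}$. For the rest of this section, fix $N=2^h$ with $h\ge1$, and set
\[
m=12h,\qquad n_0=64Nh^2m,\qquad G=h(h+1)+1 .
\]
Assume that $n_0\le n\le d$ and put $\lambda=\lambda_n(\X)$. Take optimal vectors in \eqref{lambda}, and define $A:\R^{n_0}\to\X$ by $Ay=\lambda^{-1}\sum_{i\le n_0}y_ia_i$. By Jensen's inequality and the Hahn--Banach theorem, there is a linear map $B:\X\to\R^{n_0}$ with
\begin{equation}\label{AB}
BA=\mathrm{Id},\qquad\|Bx\|_\infty\le\lambda\|x\|,\qquad\Ex\|AZ\|\le1 .
\end{equation}
We split the coordinates of $\R^{n_0}$ into $64Nh^2$ \emph{blocks} of size $m$. The restriction of a vector $y$ to a set $P$ of coordinates is written $y_P$.

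The first tool is a standard smoothing of the maximum. For $\eta>0$ and a vector $v$ with at most $N+1$ entries, let
\begin{equation}\label{smax}
S_\eta(v)=\max\Big\{\pi^Tv+\frac\eta2\big(1-\|\pi\|_{1+1/h}^2\big)\ :\ \pi\ge0,\ \textstyle\sum_j\pi_j=1\Big\}.
\end{equation}

\begin{lemma}\label{lem:smax}
The function $S_\eta$ is continuously differentiable, and its gradient is a probability vector. Moreover,
\[
\max_jv_j\le S_\eta(v)\le\max_jv_j+\frac\eta2,\qquad 0\le\Br_{S_\eta}(v',v)\le\frac{2h}\eta\|v'-v\|_\infty^2 .
\]
Entries smaller than $\max_jv_j-\eta$ have zero partial derivative, and deleting them does not change the value.
\end{lemma}
\begin{proof}See Appendix~\ref{app:smax}.\end{proof}

The second tool is the bent coordinate. It combines a random projection, as in \cite{JL}, with McShane's extension of Lipschitz functions \cite{McShane}.

\begin{lemma}\label{lem:bend}
For any $t>0$ and any set of at most $N$ points in $\R^m$, there are a unit vector $\xi$ and a smooth function $\psi:\R^m\to\R$ with the following properties. At the given points, $|\psi|\le t/2$. For all $y\in\R^m$ and $a\in\R$,
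\[
\psi(y+a\xi)=\psi(y)+a,\qquad\|\nabla\psi(y)\|_2\le\sqrt2,\qquad\|\nabla^2\psi(y)\|_{\mathrm{op}}\le2\sqrt m/t .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:bend}.\end{proof}

The third tool corrects a sparse vector so that it becomes exactly orthogonal to the history. Each block is \emph{free}, \emph{reserved} or \emph{spent}. Initially all blocks are free, and only free blocks can change their status. The proof uses a determinant potential, as do barycentric spanners \cite{AK}.

\begin{lemma}\label{lem:reserve}
Let $T$ vectors of $\R^{n_0}$ arrive one at a time, and let $V$ be the span of those received so far. Free blocks may be spent arbitrarily between arrivals. There is an online rule that reserves at most $T\log_2(4n_0)$ blocks in total and maintains the following property. If $b$ has unit Euclidean norm on each of $k$ free blocks and vanishes elsewhere, then there is $b'$, supported on the reserved blocks, with $\|b'\|_2\le k$ and $b-b'\perp V$.
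\end{lemma}
\begin{proof}See Appendix~\ref{app:reserve}.\end{proof}

We also need Talagrand's comparison theorem \cite{Tal}, \cite[Sec.~8.6]{Ver}. It gives an absolute constant $C_0\ge1$ such that, for every norm $\nu$ on $\R^{n_0}$ and every random vector $Y$,
\begin{equation}\label{tal}
\Ex e^{v^TY}\le e^{a^2\|v\|_2^2/2}\ \ \forall v\quad\Longrightarrow\quad\Ex\,\nu(Y)\le C_0\,a\,\Ex\,\nu(Z).
\end{equation}
With this constant, define
\begin{gather}
W=72C_0^2(h+1)^2G^2,\qquad\Lambda=96W\sqrt m,\qquad|x|_H^2=|x|^2+\Lambda\|Bx\|_2^2,\nonumber\\
K=D^2+\lambda^2\big(2\Lambda n_0+768\,WNGhm\big).\label{K}
\end{gather}
Then $\|x\|\le|x|_H\le\sqrt K\|x\|$, and $8WN\le K\le D^2+C_1\lambda^2Nh^{10}$ for an absolute constant $C_1$. The adjoint $A^*$ is defined by $(A^*x)^Ty=\langle x,Ay\rangle_H$.

A gate $g$ has an interval $I_g$, a level $t_g$, a weight $\omega_g$ and an affine trigger $\alpha_g(u)$. There are two kinds of gates.
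\begin{itemize}
\item For each $I\in\mathcal{D}$ with $|I|\ge2$ and each $t\in\{2^{-2},2^{-3},\ldots,2^{-h-2}\}$, there is an \emph{ordinary gate} with $I_g=I$, $t_g=t$, $\omega_g=6t$ and $\alpha_g(u)=\bar u_I$.
\item There is one \emph{main gate}, with $I_g=[N]$, $t_g=1/8$, $\omega_g=6$ and $\alpha_g(u)=(1+\bar u_{[N]})/2$.
\end{itemize}
Put $\eta_g=t_g/(2|I_g|)$. Each $j\in[N]$ lies in the intervals of exactly $G$ gates. Also, $\omega_g\le48t_g$ and $\sum_g\omega_g\le6N$.

At step $j$, the oracle will choose a vector $E_j\in\X$, and a function $\zeta_{g,j}:\X\to\R$ for each gate with $j\in I_g$. Write $Eu=\sum_ju_jE_j$ and $U_k=[0,1]^k\times\{0\}^{N-k}$. For $u\in U_k$, define
\begin{align}
v_{g,j}(x,u)&=\alpha_g(u)-\zeta_{g,j}(x)-t_g-2\eta_g\,(j-\min I_g+1),\label{v}\\
\Psi_k(x,u)&=\tfrac12|x-Eu|_H^2+W\Big[\tfrac12Q(u)-2\bar u_{[N]}+\sum_g\omega_g\,S_{\eta_g}\big(0,(v_{g,j}(x,u))_{j\in I_g,\,j\le k}\big)\Big],\label{Psi}\\
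F_k(x)&=\min_{u\in U_k}\Psi_k(x,u).\label{Fk}
\end{align}
The function $F_k$ is known after step $k$. We abbreviate $\Psi=\Psi_N$ and $F=F_N$. The choices are made by Algorithm~\ref{alg}, which depends on signs $s_1,\ldots,s_N\in\{\pm1\}$. Any unspecified choice is made by a fixed rule that uses only what has already been computed.

\begin{algorithm}
\caption{Proposed resisting oracle}\label{alg}
Set $V=\{0\}$ and declare all blocks free. For $j=1,\ldots,N$, on receiving the query $x_j$:
\begin{enumerate}
\item Add $A^*x_j$ to $V$. If $j>1$, also add $A^*E_{j-1}$ and $y_{j-1}$. Reserve blocks as in Lemma~\ref{lem:reserve}.
\item For each gate $g$ with $\min I_g=j$ and each block $P$, apply Lemma~\ref{lem:bend} with $t=t_g$ to the origin and the points $(Bx_i)_P$, $i<j$. Call the result $(\xi_{g,P},\psi_{g,P})$.
\item For each gate $g$ with $j\in I_g$ in turn, select the two blocks $P_g^+,P_g^-$ with the largest values of $|\psi_{g,P}((Bx_j)_P)|$ among the free blocks not yet selected. For each of them choose $\sigma_P\in\{\pm1\}$ with $\sigma_P\psi_{g,P}((Bx_j)_P)\le0$.
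\item Let $b_j$ equal $\pm\sigma_P\xi_{g,P}$ on each selected block $P=P_g^\pm$, and zero elsewhere. Take $b_j'$ from Lemma~\ref{lem:reserve}, and declare the $2G$ selected blocks spent.
\item Set $y_j=s_j(b_j-b_j')$ and $E_j=Ay_j$. For each gate with $j\in I_g$, set $\zeta_{g,j}(x)=\sigma_P\psi_{g,P}((Bx)_P)$, where $P=P_g^+$ if $s_j=1$ and $P=P_g^-$ if $s_j=-1$.
\item Answer with the germ of $F_j$ at $x_j$.
\end{enumerate}
\end{algorithm}

The algorithm never runs out of free blocks. It spends $2GN\le6Nh^2$ blocks and reserves at most $3N\log_2(4n_0)\le42Nh^2$. Its output has the following properties.
\begin{enumerate}
\item[(P1)] For $k<j$, we have $\langle E_j,x_k\rangle_H=\langle E_j,E_k\rangle_H=y_j^Ty_k=0$. This is because $y_j\perp V$.
\item[(P2)] For $k\in I_g$, we have $\zeta_{g,k}(x_k)\le0$. For later $j\in I_g$, we have $\zeta_{g,k}(x_k)\le\zeta_{g,j}(x_k)$. Indeed, the block of $\zeta_{g,j}$ was available to gate $g$ at step $k$ and was not selected.
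\item[(P3)] We have $|\zeta_{g,j}(x)|\le t_g/2$ for $x=0$, and for $x=x_k$ with $k<\min I_g$.
\item[(P4)] We have $\zeta_{g,j}(w+Eu)=\zeta_{g,j}(w)+u_j$ for all $w$ and $u$. Indeed, on the block $P$ of $\zeta_{g,j}$, the vector $y_j$ equals $\sigma_P\xi_{g,P}$ and every other $y_i$ vanishes.
\end{enumerate}

Selecting the largest coordinate and giving it the unfavorable sign is the classical rule of \cite{NY}. We select two blocks so that (P2) and (P4) hold for either value of $s_j$. This leaves the signs free, and we use them to control the dense corrections $b_j'$.

\begin{lemma}\label{lem:signs}
For every deterministic local method, there are signs $s_1,\ldots,s_N$ for which its interaction with Algorithm~\ref{alg} produces vectors with $\|Eu\|^2\le\frac W4Q(u)$ for all $u\in\R^N$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:signs}.\end{proof}

\section{Complexity analysis}\label{sec:analysis}

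The gates are not convex, because the functions $\zeta_{g,j}$ are bent. By (P4), however, the bending involves only the residual $x-Eu$, where the first term of \eqref{Psi} absorbs it.

\begin{lemma}\label{lem:curv}
Each $\Psi_k$ is jointly convex, and is strictly convex in $u$. For the signs of Lemma~\ref{lem:signs}, we have $F\in\F_{4/5,K}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:curv}.\end{proof}

It remains to show that the answers given during the interaction are those of the final function.

\begin{lemma}\label{lem:stage}
For each $k\le N$, the functions $F$ and $F_k$ agree near $x_k$. For the signs of Lemma~\ref{lem:signs}, conditions (S1)--(S4) hold with $z=E\mathbf{1}$ and $\Delta=3W/2$. Hence $\X$ admits an $(N,K)$-stage, with $K$ given by \eqref{K}.
\end{lemma}
\begin{proof}See Appendix~\ref{app:stage}.\end{proof}

Combining this with Lemma~\ref{lem:nest} gives the general lower bound.

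\begin{theorem}\label{thm:general}
Let $\X$ be a normed space of dimension $d$ that satisfies \eqref{dist}. Let $1\le n\le d$, $0<\epsilon\le1/2$ and $\kappa\ge\max\{2D^2,\ n\lambda_n(\X)^2\}$. Then
\begin{equation}\label{lb}
\Cx(\X,\kappa,\epsilon)\ \ge\ c\,\frac{n}{\ln^{10}(2n)}\cdot\frac{\ln(\kappa/\epsilon)}{\ln\kappa}.
\end{equation}
The same bound holds for deterministic local methods.
\end{theorem}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

We compare \eqref{lb} with two classical upper bounds: the center-of-gravity method, and restarted estimating sequences with one fixed scanning function $\Theta$ \cite{NN85,AGJ}. We include their proofs in the form needed here.

\begin{lemma}\label{lem:upper}
Let $\kappa\ge2$ and $0<\epsilon\le1/2$. Then $\Cx(\X,\kappa,\epsilon)\le Cd\ln(\kappa/\epsilon)$. Suppose further that, for some $r\ge2$ and $\Omega\ge1$, a convex function $\Theta$ satisfies
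\begin{equation}\label{uc}
0\le\Theta(x)\le\Omega\|x\|^r,\qquad\Theta\Big(\frac{x+x'}2\Big)+\Big\|\frac{x-x'}2\Big\|^r\le\frac{\Theta(x)+\Theta(x')}2\qquad\forall x,x'.
\end{equation}
Then $\Cx(\X,\kappa,\epsilon)\le C(\Omega\kappa)^{r/(r+2)}\ln(\kappa/\epsilon)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

For $k\le l$, let $\mathcal{S}_p^{k\times l}$ be the space of real $k\times l$ matrices, normed by the $\ell_p$ norm of the singular values. In these spaces and in $\ell_p^d$, the lower and upper bounds meet.

\begin{theorem}\label{thm:tight}
Let $1\le p\le\infty$. Let $\X=\ell_p^d$ with $D=d^{|1/2-1/p|}$, or let $\X=\mathcal{S}_p^{k\times l}$ with $d=kl$ and $D=k^{|1/2-1/p|}$. The class $\F_{\mu,\kappa\mu}$ is empty if $\kappa<D^2$. For $\kappa\ge2D^2$ and $0<\epsilon\le1/2$, put
\[
n_*=\min\big\{d,\ \kappa^{\theta},\ D\sqrt\kappa\big\},\qquad\theta=\max\Big\{\frac12,\ \frac p{p+2}\Big\},
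\]
where $\theta=1$ for $p=\infty$. Then
\begin{equation}\label{tight}
\frac{c\,n_*}{\ln^{12}\kappa}\,\ln\frac\kappa\epsilon\ \le\ \Cx(\X,\kappa,\epsilon)\ \le\ C\,n_*\sqrt{\ln\kappa}\,\ln\frac\kappa\epsilon .
\end{equation}
The lower bound also holds for deterministic local methods.
\end{theorem}
\begin{proof}See Appendix~\ref{app:tight}.\end{proof}

A generalized estimating sequence in the sense of \cite{DVC} yields a deterministic first-order method whenever its additional term is computed deterministically from the norm and the oracle history. Theorem~\ref{thm:tight} therefore limits every such choice of memory weights or reference functions.

\section{Case study}\label{sec:cases}

In this section we read off the cost of halving the error with a deterministic method. We assume $\kappa\ge2D^2$ and suppress factors polylogarithmic in $\kappa$.

\subsection{Vector and matrix norms}

Theorem~\ref{thm:tight} gives the following values.
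\begin{center}
\begin{tabular}{lll}
\hline
Space & Range of $\kappa$ & Queries\\
\hline
$\ell_p^d$, $1\le p\le2$ & $\kappa\ge2d^{2/p-1}$ & $\min\{d,\sqrt\kappa\}$\\
$\ell_p^d$, $2<p<\infty$ & $\kappa\ge2d^{1-2/p}$ & $\min\{d,\kappa^{p/(p+2)}\}$\\
$\ell_\infty^d$ & $\kappa\ge2d$ & $d$\\
Nuclear norm, $k\times k$ & $\kappa\ge2k$ & $\min\{k^2,\sqrt\kappa\}$\\
Spectral norm, $k\times k$ & $\kappa\ge2k$ & $\min\{k^2,\sqrt{k\kappa}\}$\\
\hline
\end{tabular}
\end{center}
For square Schatten classes with $2<p<\infty$, there are three regimes. Up to $\kappa=k^{1+2/p}$, the scanning function $\|x\|^p$ is optimal. Between $k^{1+2/p}$ and $k^{3+2/p}$, the isotropic Frobenius scanning function is optimal. Beyond $k^{3+2/p}$, cutting planes are optimal.

\subsection{General norms}

Appendix~\ref{app:tight} shows that $\lambda_n(\X)\le\sqrt{2n}$ for $n\le d/2$ in every normed space. By Theorem~\ref{thm:general}, the cost is therefore always at least $\min\{d,\sqrt\kappa\}$. In this sense, no norm is easier than the Euclidean one.

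Next, let $\mathcal{Y}$ be an infinite-dimensional Banach space, and let $q\in[2,\infty]$ be the infimum of its cotypes. By the Maurey--Pisier theorem \cite{MP}, for every $n$ it contains a subspace that is $2$-isomorphic to $\ell_q^n$. For this subspace, $D\le2n^{1/2-1/q}$ and $\lambda_n\le Cn^{1/q}\sqrt{\ln(2n)}$. Hence the worst cost over the finite-dimensional subspaces of $\mathcal{Y}$ is at least $\kappa^{q/(q+2)}$, with exponent $1$ if $q=\infty$. If $\mathcal{Y}$ has unconditional martingale differences (UMD), then for every $r>q$, the $r$th power of some equivalent norm satisfies \eqref{uc} \cite{Pisier}. For such spaces, Lemma~\ref{lem:upper} shows that the worst cost is $\kappa^{q/(q+2)+o(1)}$.

\section{Conclusion and Discussion}

We have determined the deterministic complexity of smooth strongly convex minimization in the $\ell_p$ and Schatten norms, for $\kappa\ge2D^2$ and up to factors polylogarithmic in $\kappa$. The matching methods use strong convexity only to bound the distance to the minimizer and the initial error. At the level of exponents, neither the remaining content of that assumption nor the memory of earlier iterates gives any further gain.

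Several problems remain open. The most important concerns randomized methods, about which we prove nothing. Our bent coordinates are fitted to the earlier queries themselves, and we do not know whether randomization can beat $d$ queries by a polynomial factor in $\ell_\infty^d$ with $\kappa=2d$. Another problem is to identify the spaces in which Theorem~\ref{thm:general} is tight. We also have not treated the range $D^2\le\kappa<2D^2$. Finally, our powers of the logarithm are large, so the lower bounds describe growth rates and are not numerically sharp in moderate dimension.

\appendices

\section{Proof of Lemma \ref{lem:nest}}\label{app:nest}

Let $F$ and $z$ satisfy (S1)--(S4), and put $e=F-\phi$. Since $z$ minimizes $F$, we have $|e(0)|\le2\Delta\le2K$. By (S2) and (S3), $|z|_H\le2K$. Fix a smooth function $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Define
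\[
\chi(x)=\chi_0(|x|_H^2/\varrho^2),\qquad\tilde F=\phi+\chi e,\qquad\varrho=C_2K^2,
\]
where $C_2\ge3$ is a sufficiently large absolute constant. Along a line with direction $a$, the derivative of $\tilde F$ is locally Lipschitz. Almost everywhere on the line,
\[
\tilde F''=\chi F''+(1-\chi)\phi''+2\chi'e'+\chi''e .
\]
The last two terms vanish unless $\varrho\le|x|_H\le2\varrho$. By (S2), their total magnitude is at most $CK|a|_H^2/\varrho\le\|a\|^2/20$. Thus $\tilde F\in\F_{3/4,\,K+1/20}$, and this class has condition number at most $\kappa$.

We have $\tilde F=F$ for $|x|_H\le\varrho$, and $\tilde F=\phi$ for $|x|_H\ge2\varrho$. For $|x|_H>\varrho$, we have $\tilde F\ge\min\{F,\phi\}$ and $\phi\ge\Delta$. Hence $\tilde F$ satisfies (S3), and it satisfies the inequalities of (S4) at the same queries.

Fix a deterministic local method $\mathcal{M}$ with $x_1=0$, and put $\rho=K^{-2}/(3\varrho)$. We construct functions $f_i\in\F_{3/4,\,K+1/20}$ with minimizers $z_i$ that have two properties. First,
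\[
f_i=f_i^*+\phi(\cdot-z_i)\quad\text{on}\quad\mathcal{U}_i=\{x:|x-z_i|_H\le3\varrho\rho^i\}.
\]
Second, none of the first $iN$ queries of $\mathcal{M}$ on $f_i$ lies in $\mathcal{U}_i$. Start with $f_0=\phi$. Given $f_i$, consider
\begin{equation}\label{nest}
f_{i+1}(x)=f_i(x)+\rho^{2i}\,(\tilde F-\phi)\big((x-z_i)/\rho^i\big).
\end{equation}
The added term is supported in the interior of $\mathcal{U}_i$, so the first $iN$ answers are unchanged. The germ of $f_{i+1}$ at $x$ is determined by the germ of $F$ at $(x-z_i)/\rho^i$. Therefore the next $N$ queries of $\mathcal{M}$, after rescaling, form a deterministic local method for $F$. We take the $F$ and $z$ that Definition~\ref{def:stage} supplies for this method.

On $\mathcal{U}_i$ we have $f_{i+1}=f_i^*+\rho^{2i}\tilde F((\cdot-z_i)/\rho^i)$, and outside a smaller closed ball we have $f_{i+1}=f_i$. Bounds on second derivatives along lines are local, so $f_{i+1}$ belongs to the same class. By (S3), it has the required form on $\mathcal{U}_{i+1}$, with
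\[
z_{i+1}=z_i+\rho^iz,\qquad f_{i+1}^*=f_i^*-\Delta\rho^{2i}.
\]
Each of the first $(i+1)N$ queries satisfies
\begin{equation}\label{gap}
f_{i+1}(x_j)-f_{i+1}^*\ge2\Delta\rho^{2i}.
\end{equation}
For a query in $\mathcal{U}_i$, this is (S4). For a query outside $\mathcal{U}_i$, convexity gives $f_{i+1}=f_i\ge f_i^*+\frac92\varrho^2\rho^{2i}$, which is stronger. On $\mathcal{U}_{i+1}$ the gap is at most $\rho^{2i}/2$, so this ball contains none of these queries. This completes the induction.

Since $x_1=0$, for $i\ge1$ we have $f_i(0)=f_1(0)\le2\Delta$. Also, $f_i^*\ge-\Delta/(1-\rho^2)\ge-4\Delta/3$. By \eqref{gap}, the relative error on $f_i$ after $iN$ queries is at least $\frac35\rho^{2(i-1)}$. This exceeds $\epsilon$ for $i=1+\lfloor\ln(1/(2\epsilon))/\ln\rho^{-2}\rfloor$. Finally, $\ln\rho^{-2}\le C\ln\kappa$, so $i\ge c\ln(\kappa/\epsilon)/\ln\kappa$.

\section{Proof of Lemma \ref{lem:smax}}\label{app:smax}

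Let $q=1+1/h$. The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ \cite{BCL}. In dimension at most $N+1\le2^{h+1}$, we have $\|\cdot\|_1\le2\|\cdot\|_q$. The objective in \eqref{smax} is therefore $\eta/(4h)$-strongly concave with respect to $\|\cdot\|_1$. By conjugate duality, $S_\eta$ is convex and $4h/\eta$-smooth with respect to $\|\cdot\|_\infty$, and its gradient is the maximizer $\pi$. The bounds on the value follow from $0\le\|\pi\|_q\le1$, with equality on the right at the vertices of the simplex.

On the simplex, each partial derivative $\|\pi\|_q^{2-q}\pi_j^{q-1}$ of $\frac12\|\pi\|_q^2$ lies in $[0,1]$. If $v_j<v_i-\eta$ and $\pi_j>0$, then moving a little mass from $j$ to $i$ increases the objective. Hence $\pi_j=0$ at the maximizer, which proves the last claim.

\section{Proof of Lemma \ref{lem:bend}}\label{app:bend}

Call the points $p_i$. Let $\xi$ have independent symmetric entries $\pm m^{-1/2}$. For any fixed $v$, Hoeffding's inequality gives $\Pr(|\xi^Tv|>\|v\|_2/2)\le2e^{-m/8}$. There are fewer than $N^2/2$ pairs of points, and $N^2e^{-m/8}=(4e^{-3/2})^h<1$. So we can fix $\xi$ such that $|\xi^Tv|\le\|v\|_2/2$ for every difference $v=p_i-p_{i'}$.

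Let $\Pi$ be the orthogonal projection onto $\xi^\perp$. Each such difference satisfies $|\xi^Tv|\le\|\Pi v\|_2$. Hence the $1$-Lipschitz function
\[
\varphi_0(w)=\min_i\big\{\xi^Tp_i+\|w-\Pi p_i\|_2\big\},\qquad w\in\xi^\perp,
\]
satisfies $\varphi_0(\Pi p_i)=\xi^Tp_i$. Put $\varphi(w)=\Ex\varphi_0(w+\tau Z)$, where $Z$ is standard Gaussian in $\xi^\perp$ and $\tau=t/(2\sqrt m)$. Then $\varphi$ is smooth and $1$-Lipschitz, and $|\varphi-\varphi_0|\le t/2$. For a unit vector $a\in\xi^\perp$, Gaussian integration by parts gives
\[
|a^T\nabla^2\varphi(w)\,a|=\tau^{-1}\big|\Ex\big[(a^TZ)\,a^T\nabla\varphi_0(w+\tau Z)\big]\big|\le\tau^{-1}.
\]
The function $\psi(y)=\xi^Ty-\varphi(\Pi y)$ has all the stated properties.

\section{Proof of Lemma \ref{lem:reserve}}\label{app:reserve}

Let $\mathsf{R}$ be the set of reserved coordinates. We maintain the invariant
\begin{equation}\label{inv}
\|v_P\|_2\le\|v_{\mathsf{R}}\|_2\qquad\text{for all }v\in V\text{ and all free blocks }P.
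\end{equation}
This suffices. It implies $|b^Tv|\le k\|v_{\mathsf{R}}\|_2$ on $V$. The functional $v_{\mathsf{R}}\mapsto b^Tv$ is thus well defined, and it is represented by a vector $b'$ supported on $\mathsf{R}$ with $\|b'\|_2\le k$.

We keep a list of vectors whose restrictions to $\mathsf{R}$ are linearly independent. Their span $V_0$ equals $V$ modulo vectors supported on spent blocks, so it is enough to maintain \eqref{inv} on $V_0$. Let $\Gamma$ be the Gram determinant of the restrictions to $\mathsf{R}$, with $\Gamma=1$ for the empty list. Spending a block preserves \eqref{inv} and $\Gamma$. Reserving a block does not decrease $\Gamma$.

When a vector $v$ arrives, subtract an element of $V_0$ so that $v_{\mathsf{R}}\perp a_{\mathsf{R}}$ for all $a\in V_0$. If $v$ now vanishes on all unspent blocks, discard it. Otherwise, scale it to have unit norm on the unspent blocks and append it to the list. Then reserve the free block $P$ with the largest $\|v_P\|_2$; if there is no free block, take $P=\emptyset$. With $\mathsf{R}$ and $V_0$ as before this step, every $a\in V_0$ satisfies
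\[
\|(v-a)_{\mathsf{R}\cup P}\|_2^2=\|v_{\mathsf{R}}\|_2^2+\|a_{\mathsf{R}}\|_2^2+\|v_P-a_P\|_2^2\ge\|v_{\mathsf{R}}\|_2^2+\tfrac12\|v_P\|_2^2\ge\frac1{2n_0},
\]
where we used $\|a_{\mathsf{R}}\|_2\ge\|a_P\|_2$. So this step decreases $\Gamma$ by a factor of at most $2n_0$.

Next, as long as some free block violates \eqref{inv}, reserve it. This adds to the current Gram matrix $M$ a positive semidefinite matrix $M'$ such that $M^{-1}M'$ has an eigenvalue larger than $1$. Hence it at least doubles $\Gamma$.

Every listed vector has norm at most $1$ on $\mathsf{R}$ at all times, so Hadamard's inequality gives $\Gamma\le1$. There are therefore at most $T\log_2(2n_0)$ doubling steps. The total number of reserved blocks is at most $T+T\log_2(2n_0)$.

\section{Proof of Lemma \ref{lem:signs}}\label{app:signs}

Draw the signs independently and uniformly. The vector $\hat y_j=b_j-b_j'$ is determined by $s_1,\ldots,s_{j-1}$, and $\|\hat y_j\|_2^2\le2G+4G^2\le9G^2$. By (P1) these vectors are pairwise orthogonal. Bessel's inequality gives $\sum_j(v^T\hat y_j)^2\le9G^2\|v\|_2^2$ for every $v$.

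Fix any deterministic signs $\vartheta_j$ and let $Y=\sum_j\vartheta_js_j\hat y_j$. Conditioning successively and using $\cosh a\le e^{a^2/2}$, we obtain
\[
\Ex\exp\Big(v^TY-\frac12\sum_j(v^T\hat y_j)^2\Big)\le1,\qquad\text{and so}\qquad\Ex e^{v^TY}\le e^{9G^2\|v\|_2^2/2}.
\]
By \eqref{tal} and \eqref{AB},
\begin{equation}\label{signed}
\Ex\Big\|\sum_j\vartheta_jE_j\Big\|\le3C_0G .
\end{equation}

For $0\le i\le h$, let $\mathcal{D}_i$ be the family of dyadic intervals of length $2^i$. Put $E_I=\sum_{j\in I}E_j$ and
\[
\varsigma_i=\sup_{\|\beta\|_2\le1}\Big\|\sum_{I\in\mathcal{D}_i}\beta_IE_I\Big\|=\sup_{\|x^*\|_*\le1}\Big(\sum_{I\in\mathcal{D}_i}\langle x^*,E_I\rangle^2\Big)^{1/2}.
\]
Khintchine's inequality states that $\|a\|_2\le\sqrt2\,\Ex_\vartheta|\sum_I\vartheta_Ia_I|$ for independent uniform signs $\vartheta_I$. It gives $\varsigma_i\le\sqrt2\,\Ex_\vartheta\|\sum_{I\in\mathcal{D}_i}\vartheta_IE_I\|$. By Fubini's theorem and \eqref{signed},
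\[
\Ex\sum_{i=0}^h\varsigma_i\le3\sqrt2\,C_0(h+1)G=\sqrt W/2 .
\]
Fix signs $s_j$ for which the sum is at most $\sqrt W/2$. Then \eqref{haar} and \eqref{Q} give $\|Eu\|\le\sum_i\varsigma_i\sqrt{Q(u)}$, which is the claim.

\section{Proof of Lemma \ref{lem:curv}}\label{app:curv}

Take two points $(x,u)$ and $(x',u')$, and write $\delta x=x'-x$, $\delta u=u'-u$ and $\delta w=\delta x-E\,\delta u$. All remainders $\Br$ below are taken between these two points or their images. For a gate $g$, let $v_g$ be its vector of entries, and let $\pi_g$ be the gradient of $S_{\eta_g}$ at $v_g(x,u)$. The chain rule gives
\begin{equation}\label{chain}
\Br_{S_{\eta_g}\circ v_g}=\Br_{S_{\eta_g}}+\sum_j\pi_{g,j}\,\Br_{v_{g,j}} .
\end{equation}
By (P4), $v_{g,j}(x,u)$ is an affine function of $u$ minus $\zeta_{g,j}(x-Eu)$. If $P$ is the block of $\zeta_{g,j}$, then Lemma~\ref{lem:bend} gives $|\Br_{v_{g,j}}|\le\frac{\sqrt m}{t_g}\|(B\,\delta w)_P\|_2^2$. Distinct pairs $(g,j)$ use distinct blocks, and $\omega_g\le48t_g$. Consequently,
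\begin{equation}\label{absorb}
W\sum_g\omega_g\sum_j\pi_{g,j}\,|\Br_{v_{g,j}}|\le\frac\Lambda2\|B\,\delta w\|_2^2 .
\end{equation}
By the definition of $|\cdot|_H$, it follows that
\begin{equation}\label{joint}
\Br_{\Psi_k}\ge\frac12|\delta w|^2+\frac W2Q(\delta u).
\end{equation}
Since $Q$ is positive definite, this proves the first claim.

Now let $\delta u=0$. Each entry of each gate changes by at most $\sqrt{2m}\,\lambda\|\delta x\|$. Moreover, $\sum_g\omega_g/\eta_g\le96\sum_g|I_g|=96NG$. Lemma~\ref{lem:smax}, \eqref{chain} and \eqref{absorb} give
\begin{equation}\label{smooth}
\Br_\Psi\le\frac12|\delta x|^2+\Lambda\|B\,\delta x\|_2^2+384\,WNGhm\lambda^2\|\delta x\|^2\le\frac K2\|\delta x\|^2 .
\end{equation}
Let $u(x)$ be the minimizer of $\Psi(x,\cdot)$ on $U_N$. The convex function $F$ is touched from above at $x$ by the differentiable function $\Psi(\cdot,u(x))$. Hence $F$ is differentiable, $\nabla F(x)=\nabla_x\Psi(x,u(x))$, and \eqref{smooth} gives $\Br_F\le\frac K2\|\delta x\|^2$.

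For the lower bound, take $u=u(x)$ and $u'=u(x')$. Optimality gives $\langle\nabla_u\Psi(x,u),\delta u\rangle\ge0$, so $\Br_F\ge\Br_\Psi$. By Lemma~\ref{lem:signs},
\[
\|\delta x\|^2\le\tfrac54\big(\|\delta w\|^2+4\|E\,\delta u\|^2\big)\le\tfrac54\big(|\delta w|^2+WQ(\delta u)\big).
\]
Together with \eqref{joint}, this yields $\Br_F\ge\frac25\|\delta x\|^2$.

\section{Proof of Lemma \ref{lem:stage}}\label{app:stage}

\emph{Future entries are inactive.} Fix $k$, and let $u$ minimize $\Psi_k(x_k,\cdot)$ on $U_k$. We evaluate all entries at $(x_k,u)$. If $k\in I_g$, then (P2) and \eqref{v} give
\begin{equation}\label{on}
v_{g,k}\ge\alpha_g(u)-2t_g,\qquad v_{g,j}\le v_{g,k}-2\eta_g\quad\text{for }j\in I_g,\ j>k .
\end{equation}
If $k<\min I_g$, then $g$ is ordinary and $\alpha_g(u)=0$, so (P3) gives $v_{g,j}\le-2\eta_g$ for all $j\in I_g$. Thus every entry with $j>k$ lies at least $2\eta_g$ below the largest entry of its gate, counting the zero entry. By Lemma~\ref{lem:smax}, $\Psi=\Psi_k$ near $(x_k,u)$ in $\X\times U_k$.

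\emph{Future variables stay at zero.} Let $j>k$. By (P1), $\langle x_k-Eu,E_j\rangle_H=0$. Let $\pi_{g,0}$ be the partial derivative of $S_{\eta_g}$ with respect to the zero entry. Since $u_j=0$, formula \eqref{Q} gives
\begin{equation}\label{force}
\frac1W\frac{\partial\Psi}{\partial u_j}(x_k,u)=-\sum_{I\in\mathcal{D}:\,j\in I,\,|I|\ge2}\frac{\bar u_I}{|I|}-\frac2N+\sum_g\omega_g(1-\pi_{g,0})\frac{\partial\alpha_g}{\partial u_j}.
\end{equation}
All terms in the last sum are nonnegative. For the main gate, \eqref{on} gives $v_{g,k}\ge1/4>\eta_g$. So $\pi_{g,0}=0$, and this gate contributes $3/N$.

Consider an interval $I$ in the first sum with $\bar u_I\ge3/(4N)$. It contains $j>k$ and an index at most $k$, so it contains $k$. There is an ordinary gate on $I$ with $\bar u_I/6<t_g\le\bar u_I/3$. For this gate, \eqref{on} gives $v_{g,k}\ge t_g>\eta_g$. It therefore contributes $6t_g/|I|>\bar u_I/|I|$, which cancels the term of $I$. The remaining intervals contribute at least $-3/(4N)$ in total, because the reciprocals of their lengths sum to less than $1$. Hence \eqref{force} is at least $1/(4N)$.

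The minimizer of $\Psi_k(x,\cdot)$ on the compact set $U_k$ is unique, so it depends continuously on $x$. For $x$ near $x_k$, it satisfies the optimality conditions of $\Psi(x,\cdot)$ in the first $k$ variables, and the other partial derivatives are positive there. By convexity, it minimizes $\Psi(x,\cdot)$ on $U_N$. Thus $F=F_k$ near $x_k$. In particular, the method makes the same $N$ queries when it is run on $F$.

\emph{The conditions of Definition~\ref{def:stage}.} Clearly $1\le\Delta\le K$, and (S1) is Lemma~\ref{lem:curv}. Each $\zeta_{g,j}$ is $1$-Lipschitz with respect to $|\cdot|_H$, because $\Lambda\ge2$. For $u\in U_N$ we have $Q(u)\le N$. So the Lipschitz constant of $\Psi(\cdot,u)-\phi$ is at most
\[
|Eu|_H+W\sum_g\omega_g\le\sqrt{KWN}+6WN\le2K .
\]
Minimization over $u$ preserves this bound, which proves (S2).

Let $|x-z|_H\le K^{-2}$. By (P3) and (P4), $\zeta_{g,j}(z)\ge1-t_g/2$. Since $K^{-2}\le1/(8N)\le t_g/2$, we get $\zeta_{g,j}(x)\ge1-t_g$. As $\alpha_g(\mathbf{1})=1$, every $v_{g,j}(x,\mathbf{1})$ is at most $-2\eta_g$. So all gates and their gradients vanish at $(x,\mathbf{1})$. By \eqref{Q}, each partial derivative of $\frac12Q$ at $\mathbf{1}$ equals $1/N$. Lemma~\ref{lem:signs} gives $|E_j|_H\le\sqrt{KW}$. Therefore
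\[
\frac{\partial\Psi}{\partial u_j}(x,\mathbf{1})=-\langle x-z,E_j\rangle_H-\frac WN<0\qquad\forall j .
\]
Thus $u(x)=\mathbf{1}$ and $F(x)=\phi(x-z)-3W/2$, which is (S3).

Finally, for any $u\in U_N$, the value of $S_{\eta_g}$ for the main gate at $(x_k,u)$ is at least $v_{g,k}\ge\frac14+\frac12\bar u_{[N]}$. The other gates are nonnegative, so
\[
\Psi(x_k,u)\ge W\big(-2\bar u_{[N]}+\tfrac32+3\bar u_{[N]}\big)\ge\Delta .
\]
At $(x,u)=(0,0)$, property (P3) shows that the ordinary gates vanish and that the main gate has $S_{\eta_g}\le1/2$. Hence $F(0)\le3W=2\Delta$, which completes (S4).

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

Put $C_3=\max\{768,\,4(C_1+1)\}$. Suppose first that some $N=2^h$ with $h\ge1$ satisfies $C_3Nh^{10}\le n$, and take the largest one. Then $n_0\le n$ and $N\ge cn/\ln^{10}(2n)$. The stage of Lemma~\ref{lem:stage} satisfies
\[
\tfrac43\big(K+\tfrac1{20}\big)\le\tfrac43D^2+\tfrac43(C_1+1)\lambda^2Nh^{10}\le\tfrac23\kappa+\tfrac13n\lambda^2\le\kappa ,
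\]
so Lemma~\ref{lem:nest} gives \eqref{lb}.

Otherwise $n<2C_3$. Since $\frac43(D^2+\frac1{20})\le\kappa$, it suffices to exhibit a $(1,D^2)$-stage. Take $|\cdot|_H=|\cdot|$ and $\Delta=1$. Given the first query $x_1$, choose $z$ with $|z|=2$ and $\langle z,x_1\rangle_H\le0$. Then $F=\phi(\cdot-z)-1$ satisfies (S1)--(S4).

\section{Proof of Lemma \ref{lem:upper}}\label{app:upper}

By \eqref{class}, the computable number $\delta_0=\|\nabla f(0)\|_*^2/(2\mu)$ lies between $f(0)-f^*$ and $\kappa(f(0)-f^*)$. The minimizer $x^*$ lies in the ball of radius $\sqrt{2\delta_0/\mu}$ about the origin. On this ball, $f-f^*\le4\kappa\delta_0$. After $T$ queries, the center-of-gravity method has error at most $(1-1/e)^{T/d}$ times this bound \cite[Sec.~2.1]{Bubeck}. This proves the first claim.

For the second claim, suppose that $\|x_0-x^*\|\le R$, and fix $T\ge1$. Put
\[
\gamma=T^{2/r-1}/(2LR^2),\qquad a_j=\gamma j,\qquad\Sigma_j=a_1+\cdots+a_j .
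\]
Starting from $\Phi_0(x)=\Theta((x-x_0)/R)$ and $v_0=x_0$, define
\begin{gather*}
y_j=\frac{\Sigma_{j-1}x_{j-1}+a_jv_{j-1}}{\Sigma_j},\qquad\Phi_j=\Phi_{j-1}+a_j\ell_j,\\
v_j=\arg\min\Phi_j,\qquad x_j=\frac{\Sigma_{j-1}x_{j-1}+a_jv_j}{\Sigma_j},
\end{gather*}
where $\ell_j$ is the linearization of $f$ at $y_j$. Let $\tau_j=\|v_j-v_{j-1}\|/(2R)$. From \eqref{uc}, and from smoothness and convexity respectively,
\begin{align*}
\min\Phi_j&\ge\min\Phi_{j-1}+a_j\ell_j(v_j)+2\tau_j^r,\\
\Sigma_jf(x_j)&\le\Sigma_{j-1}f(x_{j-1})+a_j\ell_j(v_j)+2T^{2/r-1}\tau_j^2 .
\end{align*}
For all $\tau\ge0$ we have $T^{2/r-1}\tau^2-\tau^r\le1/T$. Summing over $j$ gives $\Sigma_Tf(x_T)\le\min\Phi_T+2\le\Sigma_Tf^*+\Omega+2$. Thus
\[
f(x_T)-f^*\le4(\Omega+2)LR^2\,T^{-1-2/r}.
\]
If $\delta$ is a known bound on $f(x_0)-f^*$, we may take $R^2=2\delta/\mu$. Then $\lceil(16(\Omega+2)\kappa)^{r/(r+2)}\rceil$ steps halve $\delta$. Starting from $\delta_0$, it suffices to restart $\lceil\log_2(\kappa/\epsilon)\rceil$ times.

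\section{Proof of Theorem \ref{thm:tight}}\label{app:tight}

For vectors, put $k=d$. A multiple of the $\ell_2$ or Frobenius norm satisfies \eqref{dist} with the stated $D$.

\emph{Emptiness.} Let $f\in\F_{\mu,L}$ have minimizer $x^*$. Let $e_1,\ldots,e_k$ be the coordinate vectors or the diagonal matrix units, and let $M=\Ex f(x^*+\sum_i\pm e_i)-f^*$ for independent uniform signs. Applying \eqref{class} one summand at a time gives $\mu k\le2M\le Lk$. Applying it once gives $\mu k^{2/p}\le2M\le Lk^{2/p}$. Hence $\kappa\ge D^2$.

\emph{Lower bound for $p\ge2$.} In $\ell_p^d$, coordinate vectors give $\lambda_n\le n^{1/p}\sqrt{2\ln(2n)}$. In $\mathcal{S}_p^{k\times l}$, choose $n$ matrix units by filling the cyclic diagonals one after another. They satisfy the constraint in \eqref{lambda}, and each row and each column contains at most $\lceil n/k\rceil$ of them. Their Gaussian sum has rank at most $\min\{n,k\}$. After deleting empty rows and columns, the bound for matrix Gaussian series \cite[Thm.~4.1.1]{Tropp} shows that its mean spectral norm is at most $\sqrt{2\lceil n/k\rceil\ln(2n)}$. In both cases, for $n\le d$,
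\[
n\lambda_n^2\le C\ln(2n)\,\max\{n^{1+2/p},\ n^2/D^2\}.
\]
For $n\le n_*$, the maximum is at most $\kappa n/n_*$. So Theorem~\ref{thm:general} applies with $n=\max\{1,\lfloor cn_*/\ln\kappa\rfloor\}$, noting that $n=1$ is always admissible. This gives the left side of \eqref{tight}.

\emph{Lower bound for $p<2$.} We show that $\lambda_n(\X)\le\sqrt{2n}$ for $n\le d/2$ in every normed space. By John's theorem \cite{Ball}, there are coordinates in which $\|x\|\le\|x\|_2$ and $\mathrm{Id}=\sum_ic_iw_iw_i^T$, with $c_i>0$ and $\|w_i\|_2=\|w_i\|_*=1$. Taking traces shows that, for each subspace of dimension $n-1$, some $w_i$ has squared distance at least $(d-n+1)/d\ge1/2$ from it.

Select $n$ of the $w_i$ that span the largest volume. By an exchange argument, each of them has squared distance at least $1/2$ from the span of the others. The biorthogonal vectors $a_i$ in their span therefore satisfy $\|a_i\|_2^2\le2$. They also satisfy $\|\sum_iy_ia_i\|\ge\|y\|_\infty$, so $\lambda_n\le\sqrt{2n}$. Now apply Theorem~\ref{thm:general} with $n=\max\{1,\lfloor\min\{d,\sqrt\kappa\}/2\rfloor\}$.

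\emph{Upper bound.} We use Lemma~\ref{lem:upper}. Its first claim gives the term $d$. The choice $\Theta=|\cdot|^2$, $r=2$, $\Omega=D^2$ gives the term $D\sqrt\kappa$. For $2\le p<\infty$, the Clarkson--McCarthy inequality \cite{BCL} is \eqref{uc} with $\Theta=\|\cdot\|^p$, $r=p$ and $\Omega=1$, and it gives the term $\kappa^\theta$. For $p=\infty$ that term is redundant, because $D\sqrt\kappa\le\kappa$.

For $p<2$, let $q=\max\{p,\,1+1/\ln(3k)\}$, so that $\|x\|_q\le\|x\|_p\le e\|x\|_q$. For both vectors and matrices, \cite{BCL} gives
\[
\Big\|\frac{x+x'}2\Big\|_q^2+(q-1)\Big\|\frac{x-x'}2\Big\|_q^2\le\frac{\|x\|_q^2+\|x'\|_q^2}2 .
\]
So \eqref{uc} holds with $r=2$, $\Omega=e^2/(q-1)$ and $\Theta=\Omega\|\cdot\|_q^2$. If $p\ge3/2$, then $\Omega\le2e^2$. Otherwise $k^{1/3}\le D^2\le\kappa$, so $\Omega\le C\ln\kappa$. This gives the right side of \eqref{tight}.

\end{document}
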